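# Coordinate Sections and the Price of Proper Learning in Convex Classes

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 46B07, 68Q32, 62G08

**Abstract**

We study the recovery of a function, in $L_2$ of an unknown measure, from its exact values at $n$ random points. The function belongs to a uniformly bounded convex class on a countable set. A learning rule is proper if its output belongs to the class as well. We show that convexity does not make proper rules optimal. There is a Banach space of functions whose unit ball can be learned with error $O(n^{-1/2})$, although every rule with values in the space, of whatever norm, has worst case error at least $cn^{-1/2}(\log n)^{1/2}(\log\log n)^{-3/2}$. The power of $\log n$ is best possible: in every class as above, an average of functions which fit parts of the sample is optimal within a factor $O(\sqrt{\log n})$. We also determine, up to absolute constants, the optimal proper error of the hardest convex subclass of a given class, in terms of a Minkowski average of coordinate sections. Finally, the example shows that Elton's theorem has no weighted version.

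Key words: proper learning, convex classes, coordinate sections, shattering, Elton's theorem

## 1 Introduction

The size of a convex subset of $\mathbb R^k$ may be measured through its projections or through its sections. When only coordinate subspaces are allowed, this leads to the two parameters below. For $T\subset[k]=\{1,\dots,k\}$, let $P_T$ be the projection onto $\mathbb R^T$.

**Definition 1.1** *A set $A\subset\mathbb R^k$ shatters a vector $r\in[0,\infty)^k$ with support $I$ if there is some $z\in\mathbb R^k$ such that for every $\sigma\in\{-1,1\}^I$, some $a\in A$ satisfies $\sigma_i(a_i-z_i)\ge r_i$ for all $i\in I$. Put*
$$b(A)=\sup\{\|r\|_2 : A\text{ shatters }r\}.$$
*If $K\subset\mathbb R^k$ is convex and contains $0$, put*
$$M(K)=2^{-k}\sum_{U\subset[k]}(K\cap\mathbb R^U),\qquad s(K)=\sup\{\|h\|_2 : h\in M(P_TK),\ T\subset[k]\}.$$

Thus $b(K)$ is the radius of the largest box in a coordinate projection of $K$, and $s(K)$ is the radius of an average coordinate section. We use these parameters to compare two kinds of learning rules.

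In the learning game considered by Mendelson in [15], a student sees the values of an unknown $g\in\mathcal F$ at $n$ points, drawn independently from an unknown measure $\mu$. The student has to answer with a member of $\mathcal F$ which is close to $g$ in $L_2(\mu)$. The scheme proposed there is geometric. The $\ell$-norm and the theorem of Pajor and Tomczak-Jaegermann [17] provide a section of small diameter of the symmetric convex hull of $\mathcal F$. The data locate the parallel section which contains $g$, and the student answers with any of its members.

It is natural to ask whether a scheme based on sections, or indeed any rule which answers inside the class, can achieve the smallest possible error. Rules which answer inside the class are called *proper*. Let $p_n(\mathcal F)$ be the optimal error of a proper rule, and let $e_n(\mathcal F)$ be the optimal error of an arbitrary rule (see Definition 2.1).

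Without convexity, the answer is known to be negative. There are VC classes on which every proper rule needs $\log(1/\varepsilon)$ times more examples than the optimal rule of Hanneke [10] (see [6], [8]). For real valued classes, separations were found by Attias et al. [3] and by Høgsgaard, Larsen and Zou [13]. For convex classes, improper rules are known to help when the labels are not produced by a member of the class (see [19], [20]).

We know of no such example for a convex class, exact data and the $L_2$ error, and there are reasons to expect that none exists. If $\mu$ is known, any answer may be projected onto the class. If it is not, one may still average, as in bagging (see [7], [14]). Averaging removes the logarithm for the convex hull of every VC class (see Remark 2).

Our main result, Theorem 4.4, is that a gap does exist. There is a Banach space $X$ of functions on a countable set, whose point evaluations have norm at most $1$, such that for all large $n$ its unit ball satisfies
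$$e_n(B_X)\le\frac C{\sqrt n},\qquad p_n(B_X)\ge\frac c{(\log\log n)^{3/2}}\sqrt{\frac{\log n}n}.$$
The lower bound remains true if the student may answer with any element of $X$, or with a median of three consistent functions.

Next, we show that the power of $\log n$ is exact. For every uniformly bounded convex class on a countable set,
$$p_n(\mathcal F)\le C\sqrt{\log(2n)}\;e_n(\mathcal F).$$
The reason for the gap is that arbitrary rules are governed by projections, while proper rules are governed by sections. For the same classes, with $s_n(\mathcal F)$ defined by applying $s$ to sets of $n$ points, we prove that
$$c\,\frac{s_n(\mathcal F)}{\sqrt n}\le\sup\{p_n(\mathcal G):\mathcal G\subset\mathcal F\text{ is convex}\}\le2\,\frac{s_n(\mathcal F)}{\sqrt n}.$$

Finally, the construction has a consequence in the local theory of Banach spaces. Elton's theorem [9] states that if $N$ unit vectors have a Rademacher average of order $N$, then a fixed proportion of them is equivalent to the basis of $\ell_1$. We show that if the vectors carry weights, the proportion of the weight which can be kept may be as small as $(\log N)^{-1+o(1)}$.

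## 2 Preliminary Results

Absolute positive constants are denoted by $c$ and $C$, and need not be the same at each occurrence. All classes are nonempty and uniformly bounded. Their domain $\Omega$ is countable, so no question of measurability arises. We write $\lg$ for $\log_2$ and $H$ for the Shannon entropy in bits.

**Definition 2.1** *A learning rule $L$ assigns a function on $\Omega$ to each sequence of $n$ labelled points. Put*
$$e_n(\mathcal F)=\inf_L\ \sup_{\mu,\ g\in\mathcal F}\big(\mathbb E\|L-g\|_{L_2(\mu)}^2\big)^{1/2},$$
*where $L$ is applied to $n$ independent points with law $\mu$, labelled by $g$. Define $p_n(\mathcal F)$ in the same way, using only rules with values in $\mathcal F$.*

Our lower bounds are proved by averaging over $(\mu,g)$, so they apply to randomized rules too.

One observation may determine $g$, as in a class of constants. The next definition takes this into account.

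**Definition 2.2** *For a convex class $\mathcal F$, $g\in\mathcal F$ and $\omega=(\omega_0,\dots,\omega_n)\in\Omega^{n+1}$, let*
$$\mathcal F_{g,\omega}=\big\{\big(f(\omega_i)-g(\omega_i)\big)_{i=1}^n : f\in\mathcal F,\ f(\omega_0)=g(\omega_0)\big\}.$$
*Put $b_n(\mathcal F)=\sup_{g,\omega}b(\mathcal F_{g,\omega})$ and $s_n(\mathcal F)=\sup_{g,\omega}s(\mathcal F_{g,\omega})$.*

The parameter $b$ is translation invariant, and does not increase when one passes to a subset or to a coordinate projection. If $0\in A$, then $|a_i|\le2b(A)$ for all $a\in A$ and all $i$.

Let ${\rm fat}_\theta(A)$ be the largest cardinality of a set $I$ for which $A$ shatters $\theta1_I$. Thus ${\rm fat}_\theta(A)\le b(A)^2/\theta^2$. The following estimate is due to Mendelson and Vershynin (see [16]).

**Theorem 2.3** *Let $A\subset[-1,1]^d$ and $0<\theta<1$. Then $A$ contains a $\theta\sqrt d$-net, in the Euclidean metric, of cardinality at most $(2/\theta)^{C\,{\rm fat}_{c\theta}(A)}$.*

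We use two standard facts about shattering by convex sets.

**Lemma 2.4** *Let a convex set $K$ shatter $r$, with $z$ and $I$ as in Definition 1.1. Then for every $\sigma$ some $x\in K$ satisfies $x_i=z_i+\sigma_ir_i$ on $I$. Also, for every $a\in\mathbb R^I$,*
$$\sum_ir_i|a_i|\le\sup_{x\in K}|\langle a,x\rangle|.$$

**Proof:** Equality is achieved one coordinate at a time, by taking a convex combination of two vectors whose patterns differ only in that coordinate. For the second claim, apply $a$ to the difference of the vectors with patterns ${\rm sign}(a)$ and $-{\rm sign}(a)$. ■

Recall that a family of sets shatters a set $E$ if every subset of $E$ is the trace on $E$ of a member of the family. By the Sauer–Shelah lemma, a family of subsets of $I$ which shatters no set of more than $d$ elements has at most
$$\sum_{i\le d}\binom{|I|}i\le\lambda^{-d}(1+\lambda)^{|I|}$$
members, for every $0<\lambda<1$. We need a version for several blocks.

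**Lemma 2.5** *Let $I_1,\dots,I_J$ be disjoint finite sets and let $Y_j\subset I_j$ be random. There are random sets $E_j\subset I_j$ such that $\bigcup E_j$ is always shattered by the family of possible values of $\bigcup Y_j$, and for every $j$ and every $0<\lambda<1$,*
$$H(Y_j\mid Y_{<j})\le\sum_{l\ge j}\big(\mathbb E|E_l|\lg(1/\lambda)+|I_l|\lg(1+\lambda)\big).$$

**Proof:** Define $E_J,\dots,E_1$ in this order. Given the value of $(Y_{<j},E_{>j})$, let $E_j$ be a largest set shattered by the conditionally possible values of $Y_j$.

By backward induction, $\bigcup_{l\ge j}E_l$ is shattered by the values of $\bigcup_{l\ge j}Y_l$ which are possible given $Y_{<j}$. Indeed, a prescribed trace on $E_j$ occurs in some outcome with the same $(Y_{<j},E_{>j})$. The induction hypothesis, applied to that outcome, supplies the remaining traces without changing $Y_{\le j}$.

Next,
$$H(Y_j\mid Y_{<j})\le H(Y_j\mid Y_{<j},E_{>j})+\sum_{l>j}H(E_l).$$
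The first term is bounded by the Sauer–Shelah lemma. The others are bounded by Gibbs' inequality, comparing the law of $E_l$ with the probability $E\mapsto\lambda^{|E|}(1+\lambda)^{-|I_l|}$. ■

We end this section with a discretization of Riesz products. For $v\in[-1,1]^D$ and $y\in\{-1,1\}^D$, put $R_v(y)=\prod_i(1+v_iy_i)$.

**Lemma 2.6** *Let $\Lambda\ge1$, $0<\varepsilon<1/2$ and $t=\sqrt{2\log(2/\varepsilon)}$. There is a sequence $\mathcal Y$ in $\{-1,1\}^D$, of length at most $C\Lambda^2D^2\varepsilon^{-3}$, with the following property. If $y$ is a uniformly chosen term of $\mathcal Y$, then for all $v\in[-1,1]^D$ and $u\in\{0,1\}^D$:*

*(a) $\mathbb E\min\{R_v(y),\Lambda\}\le1+\varepsilon$.*

*(b) $Pr\{|\langle y,u\rangle|>t\sqrt D\}\le2\varepsilon$.*

*(c) If $|\langle v,u\rangle|\ge2t\sqrt D$, then $\mathbb E\min\{R_v(y),\Lambda\}1_{\{|\langle y,u\rangle|\le t\sqrt D\}}\le2\varepsilon$.*

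**Proof:** The function $R_v$ is the density of independent signs with means $v_i$. Hence, by Hoeffding's inequality, if $y$ is uniform on the whole cube then the three quantities are at most $1$, $\varepsilon$ and $\varepsilon$. It suffices to approximate each of them within $\varepsilon$.

Since $|R_v-R_{v'}|\le D2^D\|v-v'\|_\infty$, restricting $v$ to a grid of mesh $\varepsilon/(4D2^D)$ changes each integrand by at most $\varepsilon/4$. This leaves at most $\exp(CD^2/\varepsilon)$ integrands, all with values in $[0,\Lambda]$. By Hoeffding's inequality and the union bound, some sample of the stated length approximates all their integrals within $\varepsilon/2$. ■

## 3 Coordinate Sections and Shattered Boxes

We first bound $s(K)$ in terms of $b(K)$, and then construct the set system which separates them. The next lemma shows that a long vector in the average section is an average of vectors which are not much longer.

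**Lemma 3.1** *Let $K$ be bounded and convex, with $0\in K$ and $s=s(K)>0$. After replacing $K$ by a suitable coordinate projection, there are vectors $f_Z\in K$, indexed by sets of coordinates, such that $f_Z$ vanishes on $Z$ and*
$$\|f_Z\|_2\le2s,\qquad\|\mathbb Ef_Z\|_2\ge s/2.$$
*Here $Z$ contains each coordinate independently with probability $1/4$.*

**Proof:** Pass to a projection for which some $h\in M(K)$ has $\|h\|_2\ge s/2$. Write $h=\mathbb Ex_S$, where $S$ is a uniformly random set and $x_S\in K$ vanishes on $S$. Let $T$ be an independent copy of $S$. Put $Z=S\cap T$ and $f_Z=\mathbb E(x_S\mid Z)$. Then $f_Z\in K$ vanishes on $Z$ and has mean $h$.

Given $S$ and $Z$, each coordinate outside $S$ belongs to $T$ with probability $1/2$. Hence $f_Z=2\,\mathbb E(P_{T^c}x_S\mid Z)$. Given $T$ and $Z$, the set $S\setminus T$ is a uniformly random subset of $T^c$. Therefore $\mathbb E(P_{T^c}x_S\mid T,Z)\in M(P_{T^c}K)$, and this vector has norm at most $s$. ■

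**Theorem 3.2** *If $K\subset\mathbb R^k$ is bounded and convex and contains $0$, then $s(K)\le C\sqrt{\log(2k)}\;b(K)$.*

**Proof:** Put $b=b(K)$. We may assume that $s(K)>0$. Take $f_Z$ from Lemma 3.1 and let $h=\mathbb Ef_Z$, so that $\|f_Z\|_2\le4\|h\|_2$.

For a vector $f$, let $\bar f_i$ be the point of $[-64|h_i|,64|h_i|]$ nearest to $f_i$. Then $|h_i|\,|f_i-\bar f_i|\le f_i^2/64$, and thus
$$\|h\|_2^2=\mathbb E\langle f_Z,h\rangle\le\tfrac14\|h\|_2^2+\mathbb E\langle\bar f_Z,h\rangle.\tag{3.1}$$
The coordinates with $|h_i|\le b/\sqrt k$ contribute at most $64b^2$ to the last term. Since $|h_i|\le2b$, the others split into at most $C\log(2k)$ sets of the form $I=\{i:\eta<|h_i|\le2\eta\}$.

Fix such a set and let $d=|I|$. The variables $\delta_i=1-4\cdot1_Z(i)$ are independent, centered and bounded by $3$. Since $f_Z$ vanishes on $Z$, the contribution of $I$ is at most
$$\mathbb E\sup_{f\in K}\sum_{i\in I}\delta_ih_i\bar f_i.$$
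A vector shattered by the truncated set is shattered by $K$. By Theorem 2.3, the set $\{P_I\bar f:f\in K\}\subset[-128\eta,128\eta]^I$ therefore has an $\eta\sqrt d/48$-net of cardinality at most $\exp(Cb^2/\eta^2)$.

Passing to the net changes the supremum by at most $d\eta^2/8$. By the subgaussian maximal inequality, the expected maximum over the net is at most $C\eta b\sqrt d\le d\eta^2/8+Cb^2$. Summing over the sets $I$ and using (3.1), we get $\|h\|_2^2\le\frac12\|h\|_2^2+Cb^2\log(2k)$. ■

We now come to the main construction. It is a set system which nearly fills every set from the inside, so that its coordinate sections are large. Yet its symmetric convex hull shatters no large box.

**Theorem 3.3** *Let $J\ge32$ be a power of $2$. There are a set $\Gamma$ with $|\Gamma|\le J^{CJ}$, a partition of $\Gamma$ into levels $\Gamma_1,\dots,\Gamma_J$ whose cardinalities are divisible by $16$, and a family $\mathcal U$ of subsets of $\Gamma$ which contains all singletons, with the following properties. Put $\nu(x)=1/|\Gamma_k|$ for $x\in\Gamma_k$, and $\|a\|_{\mathcal U}=\max_{U\in\mathcal U}|\sum_{x\in U}a(x)|$.*

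*(i) Let $B\subset\Gamma$, and let $n_k$ be integers with $0\le n_k\le\max\{0,|B\cap\Gamma_k|-|\Gamma_k|/8\}$. Then some $U\in\mathcal U$ is contained in $B$ and satisfies $|U\cap\Gamma_k|=n_k$ for all $k$.*

*(ii) Let $\rho:\Gamma\to[0,\infty)$ satisfy $\sum_x\rho(x)|a(x)|\le\|a\|_{\mathcal U}$ for every $a$ which vanishes off the support of $\rho$. Then*
$$\sum_x\nu(x)\rho(x)^2\le C\log^2J.$$

The trivial bound in (ii) is $J$. The points will be arranged along the paths of a tree. Each path tests $U$ as it goes, and may not meet $U$ again after a test has failed. A uniformly random path rarely fails. On the other hand, for each pattern of signs we can tilt the law of the path so that it fails whenever $U$ is strongly correlated with the pattern. The tilt disappears on averaging over the patterns, so the offending paths cannot be discarded in advance.

The use of Riesz products and of a stopping rule recalls work on Sidon systems (see [5], [18]).

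**Proof:** *Step 1. The construction.* Put $m=16J^4$, $\varepsilon=J^{-2}$ and $t=\sqrt{2\log(2/\varepsilon)}$.

A *window* is a dyadic subinterval $\{j2^l+1,\dots,(j+1)2^l\}$ of $[J]$. There are fewer than $2J$ windows. Order them by their right endpoints, and break ties by length. The windows which contain a given $k$ then appear in order of increasing length.

For each window $W$, let $\mathcal Y_W$ be the sequence in $\{-1,1\}^{W\times[m]}$ given by Lemma 2.6 with $\Lambda_W=J^2e^{2|W|}$. A *path* $y=(y_W)$ is a choice of one term from each $\mathcal Y_W$, terms being distinguished by their positions. We write $\mathbb E_y$ for the uniform average over paths.

The level $\Gamma_k$ consists of all the triples
$$x=\big(k,\ (y_W)_{\max W<k},\ i\big),\qquad i\in[m].$$
Each path thus contains $m$ points of each level. Let $y[W]$ be the set of its points on the levels in $W$. We identify $y[W]$ with $W\times[m]$, so that $y_W$ is a function on $y[W]$. The set $y[W]$ depends only on the choices made before $W$.

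We have $\log|\mathcal Y_W|\le4|W|+C\log J$ and $\sum_W|W|=J(1+\lg J)$. Hence $|\Gamma|\le J^{CJ}$.

Given $U\subset\Gamma$, a path *passes* $W$ if
$$\Big|\sum_{x\in U\cap y[W]}y_W(x)\Big|\le t\sqrt{m|W|}.$$
A point of $\Gamma_k$ is *open* for $U$ if the paths through it pass all the windows with $\max W<k$. This does not depend on which path through the point is used, and it involves only the part of $U$ on the first $k-1$ levels. Let $\mathcal U$ consist of the sets $U$ all of whose points are open for $U$. It contains the singletons.

By Lemma 2.6(b), for every $U$ a uniformly random path fails some window with probability at most $2J\cdot2\varepsilon\le1/8$. So at most one eighth of each level is not open. Choosing $U$ level by level among the open points of $B$ proves (i).

*Step 2. The tilt.* Let $\rho$ be as in (ii). Testing on unit vectors gives $\rho\le1$. For a path $y$, a window $W$ and $x\in y[W]$, put
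$$q_W=\frac1m\sum_{x'\in y[W]}\rho(x')^2,\qquad\gamma_W(x)=\rho(x)\sqrt{\frac{|W|}{m(1+q_W)}},\qquad z_W(x)=\sum_{W'}\gamma_{W'}(x)y_{W'}(x).$$
The last sum runs over the windows $W'\subsetneq W$ which contain the level of $x$. Write $q=q_{[J]}$. Then $q\le J$, and the quantity to be estimated is $\mathbb E_yq$. Note that
$$\sum_{x\in y[W]}\gamma_W(x)^2\le|W|,\qquad\gamma_W(x)\le\sqrt{J/m},\qquad|z_W(x)|\le\frac1{4\sqrt J}.\tag{3.2}$$

For $\sigma\in\{-1,1\}^\Gamma$, define
$$v_W(x)=\frac{\sigma(x)\gamma_W(x)}{1+\sigma(x)z_W(x)},\qquad R_W=R_{v_W}(y_W),\qquad\tilde R_W=\min\{R_W,\Lambda_W\}.$$
Let $\Pi=\prod_WR_W$ and $\tilde\Pi=\prod_W\tilde R_W$.

The vector $v_W$ has entries in $[-1,1]$, and depends only on $\sigma$ and on the choices made before $W$. So we may integrate the factors $\tilde R_W$ in reverse order, using Lemma 2.6(a). Together they cost at most $(1+\varepsilon)^{2J}\le2$. In particular, $\mathbb E_y\tilde\Pi\le2$ for every $\sigma$.

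We claim that if $\sigma$ is uniformly random, then
$$\mathbb E_\sigma\mathbb E_y\,\tilde\Pi q\ge\mathbb E_yq-4.\tag{3.3}$$
The factor of $R_W$ at the point $x$ equals
$$\frac{1+\sigma(x)\big(z_W(x)+\gamma_W(x)y_W(x)\big)}{1+\sigma(x)z_W(x)}.$$
Hence $\prod_{W'\le W}R_{W'}$ telescopes to a product $\prod_x(1+\sigma(x)z(x))$ over distinct points, in which $z$ does not depend on $\sigma$. It follows that $\mathbb E_\sigma\Pi=1$ for every path. It also follows that
$$\mathbb E_\sigma\Big(R_W\prod_{W'\le W}R_{W'}\Big)=\prod_{x\in y[W]}\Big(1+\frac{\gamma_W(x)^2}{1-z_W(x)^2}\Big)\le e^{2|W|}.\tag{3.4}$$
Now write
$$\Pi-\tilde\Pi=\sum_W\Big(\prod_{W'<W}R_{W'}\Big)(R_W-\tilde R_W)\Big(\prod_{W'>W}\tilde R_{W'}\Big).$$
In each term, first integrate the choices made after $W$. Then use $0\le R_W-\tilde R_W\le R_W^2/\Lambda_W$ and (3.4). Each term has expectation at most $2J^{-2}$, so $\mathbb E(\Pi-\tilde\Pi)\le4/J$. Since $q\le J$, (3.3) follows.

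*Step 3. The test vector.* Fix $\sigma$ and put
$$a(x)=\frac{\sigma(x)\rho(x)}m\,\mathbb E_y\big(\tilde\Pi\,1_{\{x\text{ lies on }y\}}\big).$$
Then $a$ vanishes off the support of $\rho$, and $\sum_x\rho(x)|a(x)|=\mathbb E_y\tilde\Pi q$.

Fix $U\in\mathcal U$ and put $\alpha_W=\frac1m\sum_{x\in U\cap y[W]}\sigma(x)\rho(x)$. Then $\sum_{x\in U}a(x)=\mathbb E_y\tilde\Pi\alpha_{[J]}$.

Call a path *exceptional* if it passes some window $W$ for which
$$\Big|\sum_{x\in U\cap y[W]}v_W(x)\Big|\ge2t\sqrt{m|W|}.$$
By Lemma 2.6(a) and (c), the integral of $\tilde\Pi$ over the exceptional paths is at most $2J\cdot2\cdot2\varepsilon=8/J$. Since $|\alpha_{[J]}|\le J$, these paths contribute at most $8$ to $|\mathbb E_y\tilde\Pi\alpha_{[J]}|$.

Consider a path which is not exceptional. By (3.2) and the Cauchy–Schwarz inequality,
$$\sum_{x\in y[W]}|v_W(x)-\sigma(x)\gamma_W(x)|\le\frac1{2\sqrt J}\sum_{x\in y[W]}\gamma_W(x)\le\sqrt{m|W|}.$$
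Also, $\sum_{x\in U\cap y[W]}\sigma(x)\gamma_W(x)=\alpha_W\sqrt{m|W|/(1+q_W)}$. So every window which the path passes satisfies
$$|\alpha_W|\le3t\sqrt{1+q_W}\le\tfrac12q_W+5t^2.$$

If the path does not meet $U$, then $\alpha_{[J]}=0$. Otherwise, let $k$ be the last level on which it meets $U$. The points of $U$ are open, so the path passes every window contained in $[k-1]$. The interval $[k-1]$ is a disjoint union of at most $\lg J$ windows, and $|\alpha_{\{k\}}|\le1$. Thus
$$|\alpha_{[J]}|\le\tfrac12q+5t^2\lg J+1.$$

Since $U$ was arbitrary, the hypothesis on $\rho$ gives
$$\mathbb E_y\tilde\Pi q\le\|a\|_{\mathcal U}\le\tfrac12\mathbb E_y\tilde\Pi q+10t^2\lg J+10.$$
Hence $\mathbb E_y\tilde\Pi q\le C\log^2J$ for every $\sigma$, and (ii) follows from (3.3). ■

**Corollary 3.4** *For every large $N$ there are at most $N$ unit vectors $x_i$ in a normed space, and weights $w_i>0$ with sum $1$, such that $\|\sum\epsilon_iw_ix_i\|\ge3/8$ for every choice of signs, while the following holds. If $\theta>0$ and $\|\sum_{i\in I}a_ix_i\|\ge\theta\sum_{i\in I}|a_i|$ for all scalars $a_i$, then*
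$$\sum_{i\in I}w_i\le\frac{C(\log\log N)^3}{\theta^2\log N}.$$

**Proof:** Let $J$ be the largest power of $2$ with $J^{CJ}\le N$. Take the unit vector basis of $(\mathbb R^\Gamma,\|\ \|_{\mathcal U})$ and $w=\nu/J$. Given the signs, one of the two sets on which they are constant has weight at least $1/2$. By (i), it contains a member of $\mathcal U$ of weight at least $3/8$. For the second claim, apply (ii) to $\rho=\theta1_I$. ■

**Remark 1** *The power of $\log N$ cannot be improved. Discard the weights below $1/(16N)$ and group the others dyadically. Some group has weight at least $c/\log N$ and a Rademacher average proportional to its weight, and Elton's theorem applies to this group.*

We end this section with the tool which turns a bound on boxes into a learning rule. For $\{0,1\}$-valued vectors it is, up to the constant, a lemma of Haussler [11], which rests on [12]. Real valued results which use a single scale may be found in [4] and [1]. We need to treat all the scales together.

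**Theorem 3.5** *If $\xi$ is a random vector with values in a finite set $A\subset\mathbb R^k$, then*
$$V(\xi):=\sum_{i=1}^k\mathbb E\,{\rm Var}\big(\xi_i\mid(\xi_l)_{l\ne i}\big)\le Cb(A)^2.$$

**Proof:** Put $b=b(A)$. It suffices to prove, for all $\xi$ and $A$, that
$$V(\xi)\le\tfrac14\mathbb E\|\xi\|_2^2+Cb^2.\tag{3.5}$$
To see this, replace $\xi$ by a coordinate projection which maximizes $V$, and let $S$ be a uniformly random set of coordinates. Condition on $P_S\xi$, apply (3.5) to $P_{S^c}\xi-\mathbb E(P_{S^c}\xi\mid P_S\xi)$, and average. This gives
$$\tfrac12V(\xi)\le\tfrac14\mathbb E_S\sum_{i\notin S}\mathbb E\,{\rm Var}(\xi_i\mid P_S\xi)+Cb^2=\tfrac14\mathbb E_SV(P_S\xi)+Cb^2\le\tfrac14V(\xi)+Cb^2,$$
where the equality comes from the substitution $S\mapsto S\cup\{i\}$.

*Step 1. A stationary process.* Rescale so that all nonzero coordinates of members of $A$ have modulus in $(1,2^J]$, for some $J$. A number $u$ has *scale* $j$ if $2^{j-1}<|u|\le2^j$.

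Call a pair $(u,v)$ *$j$-inward* if $u$ has scale $j$, $|v|\le|u|$ and $|u-v|\ge2^{j-3}$. Call it *$j$-outward* if $(v,u)$ is $j$-inward and $|u|<|v|$. The union of these two sets of pairs is symmetric.

Let $\xi_i'$ be a conditionally independent copy of $\xi_i$ given the other coordinates. Put $d_j=\sum_iPr\{(\xi_i,\xi_i')\text{ is }j\text{-inward}\}$ and $D=\sum_j4^jd_j$. Then
$$V(\xi)\le\sum_i\mathbb E(\xi_i-\xi_i')^21_{\{|\xi_i'|\le|\xi_i|\}}\le4D+\tfrac1{16}\mathbb E\|\xi\|_2^2.\tag{3.6}$$

Start from $\xi$ and run stages $j=1,\dots,J$. In stage $j$, visit the coordinates in order. At each of them, toss an independent coin which succeeds with probability $\tau=2^{-8}$. On success, propose a new value from the conditional law of that coordinate of $\xi$, given the current values of the others. Jump to the new value if the pair (old, new) is $j$-inward or $j$-outward.

Each step is reversible with respect to the law of $\xi$. So the current vector always has this law, and lies in $A$.

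Let $N_j$ and $O_j$ be the sets of coordinates which jump inward and outward in stage $j$, and put $O=\bigcup O_j$. Then $\mathbb E|N_j|=\tau d_j$ and $\mathbb E|O_j|\le\tau d_j$.

A jump in stage $l$ ends at modulus at most $2^l$. So an inward jump in stage $j$ is the first jump of its coordinate, and the initial value of that coordinate has scale $j$. In particular, the sets $N_j$ are disjoint, and $N_j$ can meet $O_l$ only when $l>j$. Hence
$$\sum_j4^j\,\mathbb E|N_j\setminus O|\ge\tau D-\sum_l4^{l-1}\tau d_l=\tfrac34\tau D.$$

Given the process, let $I$ be a uniformly random subset of $[k]\setminus O$. Put $I_j=\{i\in I:\xi_i\text{ has scale }j\}$ and $Y_j=N_j\cap I\subset I_j$. Then $\sum_j4^j\,\mathbb E|Y_j|\ge\frac38\tau D$.

*Step 2. The entropy of the jumps.* Let $H_j=H(Y_j\mid\xi,I,Y_{<j})$. We claim that
$$H_j\ge8\,\mathbb E|Y_j|-\tau\sum_{l\ge j}d_l.\tag{3.7}$$
Condition on the entire history before stage $j$. Together with $I$ it determines $\xi$ and $Y_{<j}$, so this does not increase the entropy.

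Let $P$ be the conditional joint law of $I$ and the rest of the process. Let $Q$ be the law under which the process is the same, but $I$ is an independent uniform subset of $[k]\setminus\bigcup_{l<j}O_l$. The density of $P$ with respect to $Q$ is at most $2^{\sum_{l\ge j}|O_l|}$. So their relative entropy is at most $\mathbb E_P\sum_{l\ge j}|O_l|$.

By the data processing inequality and the chain rule, this relative entropy is at least
$$\mathbb E_P\lg\frac{P(Y_j\mid I)}{Q(Y_j\mid I)}.$$
Each member of $Y_j$ requires a successful coin, so $Q(Y_j\mid I)\le\tau^{|Y_j|}$. Averaging over the history gives (3.7). Consequently,
$$\sum_j4^jH_j\ge3\tau D-\tfrac43\tau D\ge\tau D.\tag{3.8}$$

*Step 3. A shattered box.* Condition on $(\xi,I)$ and apply Lemma 2.5. At the end of the process, a coordinate in $I_j\setminus Y_j$ has its initial value. A coordinate in $Y_j$ has moved by at least $2^{j-3}$, in the direction $-{\rm sign}(\xi_i)$.

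Hence $A$ shatters the vector which equals $2^{j-4}$ on $E_j$ for each $j$ and vanishes elsewhere. This gives $\sum4^j|E_j|\le256b^2$. Also, $\sum4^j|I_j|\le4\|\xi\|_2^2$. By Lemma 2.5 and (3.8),
$$\tau D\le\tfrac43\big(256b^2\lg(1/\lambda)+8\lambda\,\mathbb E\|\xi\|_2^2\big).$$
Take $\lambda$ to be a small absolute constant and substitute in (3.6) to obtain (3.5). ■

## 4 Applications to Learning Theory

We begin by translating the parameter $b$ into the error of arbitrary rules. The passage from leave-one-out prediction to learning follows [12].

**Lemma 4.1** *For every uniformly bounded convex class $\mathcal F$ on a countable set,*
$$\frac{b_n(\mathcal F)}{2\sqrt n}\le e_n(\mathcal F)\le C\frac{b_n(\mathcal F)}{\sqrt n}.$$

**Proof:** Let $\mathcal F_{g,\omega}$ shatter $r$. The points $\omega_i$ with $r_i>0$ are distinct and differ from $\omega_0$. Give each of them mass $1/(2n)$, and put the remaining mass on $\omega_0$. Choose the target uniformly among functions which realize the vertices of the box, as in Lemma 2.4. Each such $\omega_i$ is missed by the sample with probability at least $1/2$, and then its label has conditional variance $r_i^2$. Thus $e_n^2\ge\|r\|_2^2/(4n)$.

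For the upper bound, let $A\subset\mathbb R^n$ be finite. By Theorem 3.5 and the minimax theorem, there are functions $\pi_i$ such that
$$\sum_i\big(a_i-\pi_i((a_l)_{l\ne i})\big)^2\le Cb(A)^2\qquad\text{for every }a\in A.$$
Indeed, the left side is convex in the finitely many relevant values of the $\pi_i$. Against a given law on $A$, its smallest expectation is $V(\xi)$.

Denote the sample by $\omega_0,\dots,\omega_{n-1}$, and the point at which a value is required by $\omega_n$. Fix $\alpha>0$. Let $A$ consist of the vectors $(f(\omega_i))_{i=1}^n$, for $f\in\mathcal F$ with $f(\omega_0)=g(\omega_0)$, rounded down to $\alpha\mathbb Z^n$. This set is finite and known to the student, and $b(A)\le b_n+\alpha\sqrt n$.

Predict the missing coordinate from the rounded data. Average this prediction over all orderings of $\omega_1,\dots,\omega_n$, using for each ordering its own set $A$. By convexity and exchangeability, the mean squared error is at most $C(b_n+\alpha\sqrt n)^2/n$. Let $\alpha\to0$. ■

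For proper rules, boxes are replaced by sections. The rule in the upper bound below is a form of Breiman's bagging [7]. Analyzing a vote through the mean error of a single voter is an idea used in [2].

**Theorem 4.2** *For every uniformly bounded convex class $\mathcal F$ on a countable set and every $n$,*
$$c\,\frac{s_n(\mathcal F)}{\sqrt n}\le\sup\{p_n(\mathcal G):\mathcal G\subset\mathcal F\text{ is convex}\}\le2\,\frac{s_n(\mathcal F)}{\sqrt n}.$$

**Proof:** Let $\mathcal G\subset\mathcal F$ be convex. For each finite set of labelled points which is consistent with $\mathcal G$, fix a consistent member of $\mathcal G$. Index the sample and the test point as in the previous proof. For $S\subset[n]$, let $f_S$ be the function chosen for $\{\omega_0\}\cup\{\omega_i:i\in S\}$. The rule answers with the average of $f_S$ over all $S\subset[n-1]$, which belongs to $\mathcal G$.

The vector $h$ given by $h_i=2^{-n}\sum_{S\subset[n]}(f_S-g)(\omega_i)$ belongs to $M(\mathcal F_{g,\omega})$. The error of the rule at $\omega_n$ is $2h_n$. By exchangeability, the mean squared error is $\frac4n\mathbb E\|h\|_2^2\le4s_n(\mathcal F)^2/n$.

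For the lower bound, fix $g$ and $\omega$. Put $K=\mathcal F_{g,\omega}$, $s=s(K)$ and $B=2b(K)$. Let $C_0$ be a large absolute constant. If $s\le C_0B$, then Lemma 4.1 gives $p_n(\mathcal F)\ge e_n(\mathcal F)\ge cs/\sqrt n$. So assume that $s>C_0B$.

Apply Lemma 3.1, and renumber so that the projection is onto the first $k$ coordinates. Let $u$ be the unit vector in the direction of $\mathbb Ef_Z$. The variable $\langle f_Z,u\rangle$ is at most $2s$ and has mean at least $s/2$. So the event $\mathcal E=\{\langle f_Z,u\rangle\ge s/4\}$ has probability at least $1/8$. Put
$$\mathcal G=\Big\{f\in\mathcal F: f(\omega_0)=g(\omega_0),\ \sum_{i\le k}u_i(f-g)(\omega_i)\ge s/4\Big\}.$$

Given $Z$, draw $n$ independent indices. Each $i\in Z$ has probability $1/(1000n)$, and the index $0$ has the remaining probability. Let $\mu_Z$ be the law of the corresponding point of $\Omega$. On $\mathcal E$, some $g_Z\in\mathcal G$ agrees with $g$ on the support of $\mu_Z$.

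Apply a rule with values in $\mathcal G$ to the sample labelled by $g$. Let $f$ be its answer and put $v=((f-g)(\omega_i))_{i\le k}$. Then $\|v\|_2\ge s/4$ and $\|v\|_\infty\le B$. In particular, $k\ge C_0^2/16$.

Let $Z_0$ be the set of nonzero indices which were drawn. Since $\mathbb E|Z_0|\le k/1000$ and $k$ is large, we have $|Z\setminus Z_0|\ge k/8$ with probability at least $31/32$. Condition on the drawn indices and on $|Z|$, and assume that this inequality holds. Then $Z\setminus Z_0$ is a uniformly random subset of $[k]\setminus Z_0$ of a given size.

Thus $\sum_{i\in Z}v_i^2$ has conditional mean at least $\|v\|_2^2/8$ and conditional variance at most $B^2\|v\|_2^2$. By Chebyshev's inequality, if $C_0$ is large, it is at least $\|v\|_2^2/16$ with conditional probability at least $31/32$.

Altogether, with probability at least $1/16$, the event $\mathcal E$ holds and $\|f-g_Z\|_{L_2(\mu_Z)}^2\ge cs^2/n$. Hence $p_n(\mathcal G)\ge cs/\sqrt n$. ■

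Combining Theorem 4.2, Theorem 3.2 and the lower bound in Lemma 4.1, we obtain the following.

**Corollary 4.3** *For every uniformly bounded convex class $\mathcal F$ on a countable set and every $n$,*
$$p_n(\mathcal F)\le C\sqrt{\log(2n)}\;e_n(\mathcal F).$$

**Remark 2** *If the empirical $\ell$-norms of $\mathcal F$, in the sense of [15], are bounded by $\ell$, then $s_n(\mathcal F)\le C\ell$, and so $p_n(\mathcal F)\le C\ell/\sqrt n$. Indeed, let $h=\mathbb Ex_S$, where $x_S$ vanishes on $S$. Let $\epsilon_i=-1$ on $S$ and $\epsilon_i=1$ off $S$. Then*
$$\|h\|_2^2=\mathbb E\sum_i\epsilon_ih_i(x_S)_i\le\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_if(\omega_i)\le C\ell\|h\|_2.$$
*The last step compares signs with Gaussians, and approximates $\|h\|_2^{-2}\sum h_i^2\delta_{\omega_i}$ by empirical measures. By [15], $\ell\le C\sqrt d$ for the convex hull of a class of VC dimension $d$. So the known binary separations do not survive the passage to the convex hull.*

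We can now prove the main result.

**Theorem 4.4** *There is a Banach space $X$ of functions on a countable set, with point evaluations of norm at most $1$, which has the following properties.*

*(i) $e_n(B_X)\le C/\sqrt n$ for every $n$.*

*(ii) For every large $n$ and every learning rule $L$ with values in $X$, there are $g\in B_X$ and a probability measure $\mu$ such that, with probability at least $1/50$,*
$$\|L-g\|_{L_2(\mu)}\ge\frac c{(\log\log n)^{3/2}}\sqrt{\frac{\log n}n}.$$

**Proof:** For each power of two $J\ge32$, take $\Gamma$, $\nu$ and $\mathcal U$ from Theorem 3.3. Let $\kappa^2=C\log^2J\ge1$ be the bound in part (ii) of that theorem. Add a new point $o$ to $\Gamma$. For every $U\in\mathcal U$ which contains exactly three quarters of each level, define
$$f_U(o)=1,\qquad f_U(x)=\frac{\sqrt{\nu(x)}}\kappa\,1_U(x)\quad(x\in\Gamma).$$
Let $X_J$ be the span of these functions, with their symmetric convex hull as the unit ball. Let $X$ be the $\ell_1$-sum of the spaces $X_J$, viewed as a space of functions on the disjoint union of their domains. Its point evaluations have norm at most $1$.

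*Proof of (i).* Say that a nonnegative vector $r$ on the domain of $X_J$ is *dominated* if $\sum r|a|\le\|a\|_{X_J^*}$ for every $a$ which vanishes off the support of $r$. In that case $r(o)\le1$, and $\rho=\kappa r/\sqrt\nu$ satisfies the hypothesis of Theorem 3.3(ii). Hence $\|r\|_2^2\le2$.

Now let $r$ be a finitely supported vector shattered by $B_X$, and let $r^J$ be its nonzero pieces. The vector $2r^J/\|r^J\|_2$ is not dominated. So there is some $a^J$, which vanishes off the support of $r^J$, such that $\sum r^J|a^J|=\|r^J\|_2$ and $\|a^J\|_{X_J^*}<2$. By Lemma 2.4, applied to $\sum_Ja^J$,
$$\|r\|_2\le\sum_J\|r^J\|_2\le\max_J\|a^J\|_{X_J^*}\le2.$$
Thus $b_n(B_X)\le2$, and (i) follows from Lemma 4.1.

*Proof of (ii).* Let $J$ be the largest power of $2$ with $J^{CJ}\le n$, and work on the domain of $X_J$. Then $|\Gamma|\le n$ and $J/\kappa^2\ge c\log n/(\log\log n)^3$.

Choose $Z\subset\Gamma$ uniformly among the sets which contain one eighth of each level. By Theorem 3.3(i), one of the functions $f_U$ vanishes on $Z$; call it $g_Z$. Let $\mu_Z$ give mass $1/(16n)$ to each point of $Z$, and the remaining mass, which exceeds $1/2$, to $o$.

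The labels in the sample are $1$ at $o$ and $0$ elsewhere, whatever $Z$ is. So, given the sample, $Z$ is uniform among the sets with the prescribed cardinalities which contain the observed points of $\Gamma$.

Call the level $\Gamma_k$ *unexplored* if at most $|\Gamma_k|/16$ of its points were observed. The expected number of its observed points is at most $|\Gamma_k|/128$. By two applications of Markov's inequality, with probability at least $3/4$, at least $J/2$ levels are unexplored. Fix such a sample. Each point of an unexplored level belongs to $Z$ with conditional probability at least $1/16$.

Let $f\in X$ be the answer of the rule. If $f(o)\le1/2$, the squared error is at least $1/8$. So suppose that $f(o)>1/2$. The identity
$$\sum_{x\in\Gamma_k}\sqrt{\nu(x)}\,f(x)=\frac3{4\kappa}f(o)$$
holds for the functions $f_U$, and hence throughout $X$. By the Cauchy–Schwarz inequality,
$$\sum_{x\in\Gamma_k}f(x)^2\ge\frac9{64\kappa^2}\qquad\text{for every }k.\tag{4.1}$$

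Let $\Sigma$ be the sum of $f(x)^2$ over the unexplored levels, so that $\Sigma\ge cJ/\kappa^2$. The part of this sum which comes from $Z$ is at most $\Sigma$, and has conditional mean at least $\Sigma/16$. So it is at least $\Sigma/32$ with conditional probability at least $1/32$. When this happens,
$$\|f-g_Z\|_{L_2(\mu_Z)}^2\ge\frac\Sigma{512n}\ge\frac{cJ}{\kappa^2n}.$$

The asserted lower bound therefore holds with probability at least $3/128>1/50$, jointly over $Z$ and the sample. Some fixed $Z$ does at least as well. ■

**Remark 3** *The same lower bound holds for the median of three consistent functions studied in [13]. A member of $B_X$ which equals $1$ at $o$ is a convex combination of the functions $f_U$. After multiplication by $\kappa/\sqrt\nu$, it takes values in $[0,1]$ and has mean $3/4$ on each level. If $u$ is a pointwise median of such functions $u_1,\dots,u_p$, then $1-u\le\frac2p\sum_i(1-u_i)$. So $u$ has mean at least $1/2$ on each level, which gives (4.1). Finally, each third of the sample contains $o$ with probability tending to $1$.*

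Theorem 4.4 and Corollary 4.3 show that the largest possible value of $p_n(\mathcal F)/e_n(\mathcal F)$, over uniformly bounded convex classes on a countable set, is $(\log n)^{1/2-o(1)}$. We do not know whether some power of $\log\log n$ has to be lost. Also, Theorem 4.2 identifies the proper error of the hardest convex subclass of $\mathcal F$, and a geometric formula for $p_n(\mathcal F)$ itself remains to be found.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy: Optimal PAC bounds without uniform convergence, Proceedings of FOCS, 2023; arXiv:2304.09167.

[2] I. Aden-Ali, M.M. Høgsgaard, K.G. Larsen, N. Zhivotovskiy: Majority-of-three: the simplest optimal learner?, Proceedings of COLT, 2024.

[3] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas: Optimal learners for realizable regression: PAC learning and online learning, Proceedings of NeurIPS, 2023; arXiv:2307.03848.

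[4] P.L. Bartlett, P.M. Long: Prediction, learning, uniform convergence, and scale-sensitive dimensions, J. Comput. System Sci. 56, 174–190, 1998.

[5] J. Bourgain, M. Lewko: Sidonicity and variants of Kaczmarz's problem, arXiv:1504.05290.

[6] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy: Proper learning, Helly number, and an optimal SVM bound, Proceedings of COLT, 2020.

[7] L. Breiman: Bagging predictors, Machine Learning 24, 123–140, 1996.

[8] A. Daniely, S. Shalev-Shwartz: Optimal learners for multiclass problems, Proceedings of COLT, 2014.

[9] J. Elton: Sign-embeddings of $\ell_1^n$, Trans. Amer. Math. Soc. 279, 113–124, 1983.

[10] S. Hanneke: The optimal sample complexity of PAC learning, J. Mach. Learn. Res. 17, 2016.

[11] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69, 217–232, 1995.[12] D. Haussler, N. Littlestone, M.K. Warmuth: Predicting $\{0,1\}$-functions on randomly drawn points, Information and Computation 115, 248–292, 1994.

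[13] M.M. Høgsgaard, K.G. Larsen, L.-Y. Zou: The interplay between interpolation and aggregation in regression: optimal sample complexity, arXiv:2605.29819, 2026.

[14] K.G. Larsen: Bagging is an optimal PAC learner, Proceedings of COLT, 2023.

[15] S. Mendelson: $\ell$-norm and its application to learning theory, Positivity 5, 177–191, 2001.

[16] S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension, Invent. Math. 152, 37–55, 2003.

[17] A. Pajor, N. Tomczak-Jaegermann: Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc. 97, 637–642, 1986.

[18] G. Pisier: A note on Sidon sets in bounded orthonormal systems, arXiv:1704.02969.

[19] O. Shamir: The sample complexity of learning linear predictors with the squared loss, J. Mach. Learn. Res. 16, 2015.

[20] T. Vaškevičius, N. Zhivotovskiy: Suboptimality of constrained least squares and improvements via non-linear predictors, Bernoulli 29, 2023.
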